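# Imperfect Generators and the Sample Complexity of Label-Private Training Data Release

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how users can release labeled examples so that a classifier can be trained while no user's label can be inferred, even from the features. The known mechanism for this problem relies on a synthetic feature generator, and its privacy bound is never smaller than the divergence $\Delta$ between real and synthetic features. We determine what can be learned at a fixed privacy level when $\Delta$ is large. For every generator and hypothesis class, we show that the number of users needed for agnostic learning under the generator's feature distribution is characterized, up to polynomial factors, by the non-private sample complexity and a new parameter, the *rectangle dimension*. The characterization includes fully interactive protocols, and interpolates between non-private learning and statistical query learning. We then give a mechanism, based on diffusion in the generator's latent space, whose cost for degree-$t$ statistics is $\Delta^t$ in any dimension, and we prove that this is optimal. The cost of the known mechanism is exponential in $\Delta$. Finally, we show that this exponential saving is impossible under pure privacy.

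## 1. Introduction

Suppose that a clinic wants to publish voice recordings so that outside teams can learn to detect a neurological disease. Only the diagnosis is sensitive. Randomizing the diagnosis does not protect it, because a good model will recover it from the recording (Wu et al., 2022). Randomizing the whole example does protect it, but at a cost that can grow as a large power of the dimension of the recording.

Busa-Fekete et al. (2023) proposed a definition between these two, *label differential privacy with conditional features*. It treats a user's features as a random draw given her label, and asks that her released example have nearly the same distribution under either label. Their mechanism replaces some features with samples from a generator. If the generator is within Rényi divergence $\Delta$ of the true conditional feature distributions, their bound on the privacy loss is $\Delta$ plus the loss of two randomized responses (their Theorem 7.1). They evaluate utility by experiment.

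A useful guarantee therefore needs a generator that is accurate to within about one nat. Divergences add over independent coordinates, so this is a great deal to ask of a model of images or speech. It is also hard to verify, so a careful designer will assume a value of $\Delta$ well above her best guess. This leads to our question: *what can be learned, with a small privacy loss, from a generator that is trusted only up to a large divergence?*

**Our contributions.** We require privacy for every distribution within divergence $\Delta$ of the generator, and we count the users needed to learn a class $H$ of binary classifiers.

- We define the *rectangle dimension* $L_\Delta$ of $H$ and prove that it characterizes the cost of privacy for agnostic learning under the generator's feature distribution. At Rényi order 2, about $L_\Delta^2\log|H|$ users suffice. Every mechanism needs $\Omega(L_\Delta)$ users, and every interactive protocol needs $\Omega(L_\Delta^{1/3})$. The upper bound is attained by moving each user's features one step along a random walk.
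- We determine the range of this dimension. With no trusted generator it becomes a statistical query dimension. For these learning problems, hiding only the label is then polynomially equivalent to hiding the whole example, even with unlimited interaction.
- We give an explicit mechanism whose privacy loss can be made arbitrarily small for any finite $\Delta$. It estimates all degree-$t$ statistics with variance $O(\Delta^t)$, even when the data really is at divergence $\Delta$ from the generator. We prove matching lower bounds. Thus $\Delta$ takes the place that the dimension has in local differential privacy.
- We also characterize learning under pure privacy, and obtain an exponential separation between the pure and Rényi versions of the definition.

## 2. Related Work

Label differential privacy originates with Chaudhuri and Hsu (2011). Optimal rates for it are now known in several settings (Zhao et al., 2025; Chua et al., 2026). These results treat the features as public, so they do not limit inference through the features.

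The definition of Busa-Fekete et al. (2023) is closely related to Pufferfish privacy (Kifer and Machanavajjhala, 2014), profile-based privacy (Geumlek and Chaudhuri, 2019) and distribution privacy (Kawamoto and Murakami, 2019). The coupling mechanism in the last of these also uses an approximate model of the data, and its bound on the privacy loss is twice the error of that model. We are not aware of an earlier characterization of learnability under an imperfect model.

When the whole example is protected, Kasiviswanathan et al. (2011) showed that local learning is equivalent to statistical query learning. The latter is governed by pairwise correlations (Blum et al., 1994; Feldman, 2012). The equivalence can fail for general tasks under full interaction (Joseph et al., 2020). Edmonds et al. (2020) characterized non-interactive local query release by a factorization norm. Our main theorem is a counterpart of these results for every $\Delta$.

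Several of our tools are borrowed. Fractional rectangle covers come from communication complexity (Karchmer et al., 1995), as does the Hellinger argument for transcripts (Bar-Yossef et al., 2004). Dodis and Smith (2005) hide a high-entropy source by one step on an expander. Balle et al. (2019) introduced an Ornstein–Uhlenbeck mechanism calibrated to worst-case sensitivity, whereas we calibrate it to $\Delta$ by hypercontractivity. Our Gaussian lower bound uses the hard functions of Diakonikolas et al. (2021) and the hyperplane hash of Charikar (2002).

## 3. Preliminaries

Let $\mathcal X$ be the feature space and $\mathcal Y=\{-1,1\}$. A *generator* is a distribution $Q$ on $\mathcal X$. Given one generator per label, we take $Q$ to be their average, which adds at most $\log 2$ to $\Delta$. Inner products and norms of functions on $\mathcal X$ are taken with respect to $Q$, and $fQ$ is the measure with density $f$. Let $U$ be the product of $Q$ and the uniform distribution on $\mathcal Y$.

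We write $D_\alpha$ for Rényi divergence. It is nondecreasing in $\alpha$, and $D_2=\log(1+\chi^2)$. Unless stated otherwise,
$$2\le\alpha<\infty,\qquad 0<\varepsilon\le1,\qquad 1\le\Delta\le\infty,\qquad 0<\gamma<1 .$$

A *class* $H$ is a nonempty set of functions $\mathcal X\to\mathcal Y$ that is closed under negation. For $g:\mathcal X\to[-1,1]$, let $P_g$ have density $1+yg(x)$ with respect to $U$. These are exactly the distributions with feature marginal $Q$. A classifier $h$ has error $(1-\langle g,h\rangle)/2$ under $P_g$.

## 4. Privacy and Utility Definitions

A *mechanism* is a random function that each user applies independently to her example. In our lower bounds its output space is arbitrary.

**Definition 4.1** (Busa-Fekete et al., 2023). Mechanism $M$ is $(\alpha,\varepsilon,P)$*-label private* if, for both labels $y$,
$$D_\alpha\big(M(X_y,y)\,\|\,M(X_{-y},-y)\big)\le\varepsilon,\qquad\text{where } X_y\sim P_{\mathcal X|y}.$$

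They show that this definition limits every label inference attack on the released dataset (their Theorem 5.2). Since $P$ is unknown, it must hold for all plausible $P$.

**Definition 4.2** (Privacy with an imperfect generator). A distribution $P$ is $\Delta$*-realistic* if $P_{\mathcal X|y}\le e^\Delta Q$ for both $y$. For $\Delta=\infty$ we ask only that $P_{\mathcal X|y}$ have a density. A mechanism is $(\alpha,\varepsilon,\Delta)$*-private* if it is $(\alpha,\varepsilon,P)$-label private for every $\Delta$-realistic $P$.

The parameter $\Delta$ also measures side information. Suppose that $P$ is $\Delta_0$-realistic, and an attacker learns that a user's features lie in a set of probability at least $e^{-b}$ under each label. The attacker's conditional distribution is then $(\Delta_0+b)$-realistic. So large values of $\Delta$ matter even when the generator is excellent.

In a *protocol*, users write messages on a public board, adaptively and as often as they like. We assume that the set of transcripts is countable. A protocol is $(\alpha,\varepsilon,\Delta)$-private if, for every $\Delta$-realistic $P$ and any two label vectors that differ in one entry, the transcript distributions have divergence $D_\alpha\le\varepsilon$. Here the features are drawn independently, with $x_i\sim P_{\mathcal X|y_i}$.

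**Definition 4.3** (Learning). A mechanism or protocol $\gamma$*-learns* $H$ with $n$ users if some algorithm has the following property. For every $g$, given the release of $n$ independent examples from $P_g$, it outputs with probability at least $2/3$ a classifier $\hat h$ such that
$$\langle g,\hat h\rangle\ge\sup_{h\in H}\langle g,h\rangle-\gamma .$$

This is agnostic learning under a fixed marginal, with excess error $\gamma/2$. The classifier need not belong to $H$. The assumption on the marginal concerns utility only.

## 5. Characterizing Label-Private Learning

In this section and the next, $\mathcal X$ is finite and $Q$ has full support. The *signals* that a learner must detect are
$$\mathcal G(\gamma)=\Big\{g:\mathcal X\to[-1,1]\ :\ \max_{h\in H}\langle g,h\rangle\ge\gamma\Big\}.$$
A distribution $\mu$ on signals defines a similarity between feature vectors, $K_\mu(x,x')=\mathrm E_{g\sim\mu}[g(x)g(x')]$. We measure sets at resolution $e^{-\Delta}$, by
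$$q(A)=\max\{Q(A),e^{-\Delta}\}.$$

**Definition 5.1** (Rectangle dimension). A *cover* of a kernel $K$ is a family of weights $w_{A,A'}\ge0$, indexed by pairs of subsets of $\mathcal X$, such that $\sum w_{A,A'}\mathbf 1_{A\times A'}\ge K$ pointwise. Its *cost* is $\sum w_{A,A'}\,q(A)q(A')$. Let $\beta_\Delta(K)$ be the least cost of a cover. The *rectangle dimension* of $H$ is
$$L_\Delta(\gamma)=\max_{\mu\text{ on }\mathcal G(\gamma)}\frac1{\beta_\Delta(K_\mu)}.$$

A cheap cover acts like a locality-sensitive hash with $O(\Delta)$ bits. It catches similar pairs far more often than random pairs. We show that such a cover obstructs every private protocol, because the sides of its rectangles define realistic distributions on which an informative protocol leaks. Conversely, if no cheap cover exists, then duality produces a random walk that preserves the signals and mixes every realistic distribution.

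A *walk* is a sub-Markov kernel $W$ on $\mathcal X$ that is reversible with respect to $Q$. A step from $x$ moves according to $W(x,\cdot)$, and fails with the remaining probability $1-W(x,\mathcal X)$.

> **Mechanism 1** Randomized walk on features
>
> **Given:** Walk $W$; probability $p\in(0,1/2]$.
> **Input:** Labeled example $(x,y)$.
> **Output:** Noisy labeled example $(\tilde x,\tilde y)$.
>
> 1. **With probability** $p$, attempt a step of $W$ from $x$. If it reaches a point $\tilde x$, **return** $(\tilde x,y)$.
> 2. **In all other cases**, draw $(\tilde x,\tilde y)$ from $U$ and **return** it.

**Theorem 5.2.** *Fix any $Q$, $H$ and $\Delta$. Let $N$ be the size of the smallest $(\gamma/2)$-net of $H$ in $L_1(Q)$ that is contained in $H$.*

*(a) Some instance of Mechanism 1 is $(\alpha,\varepsilon,\Delta)$-private and $\gamma$-learns $H$ with*
$$n=O\!\left(\frac{\alpha\,L_{(\alpha-1)\Delta}(\gamma/8)^2\,\log(2N)}{\varepsilon\gamma^2}\right).$$

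*(b) Let $\gamma<\gamma'\le1$. Every $(\alpha,\varepsilon,\Delta)$-private mechanism that $\gamma$-learns $H$ needs $n\ge L_\Delta(\gamma')/2000$. Every such protocol needs $n\ge L_\Delta(\gamma')^{1/3}/16$.*

Even without privacy, $\Omega(\log N)$ examples are needed to $(\gamma/4)$-learn $H$ (Benedek and Itai, 1991). So for $\alpha=2$, **a family of classes can be learned label-privately from polynomially many users if and only if it can be learned non-privately from polynomially many examples and its rectangle dimension is polynomial.** Here polynomials may depend on $1/\gamma$ and any size parameter. In particular, interaction saves at most a polynomial, and it is enough to release ordinary labeled examples. For larger $\alpha$, the two bounds use values of $\Delta$ that differ by the factor $\alpha-1$.

## 6. Quantifying the Value of a Generator

We next locate the rectangle dimension among familiar quantities. Let $C(\mu)=\mathrm E\langle g,g'\rangle^2$ for independent $g,g'\sim\mu$. Its reciprocal is the average-correlation form of the statistical query dimension.

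**Theorem 6.1.** *For every $Q$, $H$, $\Delta$ and $\gamma$:*

*(a) $C(\mu)/2\le\beta_\infty(K_\mu)\le\sqrt{C(\mu)}$ for every $\mu$.*

*(b) $L_\Delta(\gamma)\le\min\{L_\infty(\gamma),\,e^\Delta/\gamma^2\}$.*

*(c) $1/L_\Delta(\gamma)\le1/L_\infty(\gamma)+4/\sqrt\Delta$.*

By (b), a generator with logarithmic $\Delta$ makes every learnable class privately learnable. By (c), the dimension grows at least like $\sqrt\Delta$ until it reaches the order of $L_\infty$. So for classes that are hard for statistical queries, a polynomial dependence on $\Delta$ is the best possible. Section 7 shows that it is achieved.

The exponential dependence also occurs. Let $Q$ be uniform on $\{-1,1\}^d$, and let $\mu$ be uniform over all parities. Then $K_\mu(x,x')=\mathbf 1[x=x']$. This kernel is covered by the $2^b$ squares obtained by fixing the first $b$ coordinates. Hence $L_\Delta(\gamma)\ge\frac12\min\{e^\Delta,2^d\}$ for parities.

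With no trusted generator, little is gained by leaving the features unprotected.

**Corollary 6.2.** *Suppose that a $(2,1,\infty)$-private protocol $(\gamma/9)$-learns $H$ with $n$ users. Then a non-interactive mechanism that is $1$-locally differentially private for the entire example $\gamma$-learns $H$ with $O(n^6\log(2N)/\gamma^2)$ users.*

Under pure privacy ($\alpha=\infty$), the two upper bounds in Theorem 6.1(b) are essentially all that can be achieved.

**Theorem 6.3.** *Let $\Lambda(\gamma)=\min\{L_\infty(\gamma),e^\Delta\}$. Some $(\infty,\varepsilon,\Delta)$-private mechanism $\gamma$-learns $H$ with $O(\Lambda(\gamma/8)^2\log(2N)/(\varepsilon\gamma)^2)$ users. Every such mechanism needs $\Omega(\Lambda(\gamma'))$ users, for all $\gamma<\gamma'\le 1$.*

## 7. Calibrating Noise to the Generator

We first note the cost of resampling. The mechanism of Busa-Fekete et al. (2023) keeps the true features with probability $1-\lambda$ and otherwise resamples them. Let both of its synthetic distributions be $Q$. Take $P_{\mathcal X|-1}=Q$ and $P_{\mathcal X|1}=Q(\cdot\mid A)$, where $Q(A)=e^{-\Delta}$. The two laws of the released features have $\chi^2$-divergence $(1-\lambda)^2(e^\Delta-1)$. So a privacy loss of at most $1$ allows only an $O(e^{-\Delta/2})$ fraction of the users to contribute their features.

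A walk can do exponentially better. Let $Q$ be the standard Gaussian on $\mathbb R^d$, and let $T_\rho$ be the walk
$$x\mapsto\rho x+\sqrt{1-\rho^2}\,\xi,\qquad \xi\sim Q.$$
If a generator is driven by Gaussian noise, a user can first replace her features by a draw from the conditional law of that noise. By data processing this does not increase $\Delta$, and our results then apply to the latent code. We also allow $Q$ to be uniform on $\{-1,1\}^d$. There $T_\rho$ resamples each coordinate independently with probability $1-\rho$. In both cases $T_\rho$ multiplies the degree-$j$ part of a function by $\rho^j$.

**Theorem 7.1.** *Let $Q$ be either of these distributions, and let $\Delta<\infty$. Run Mechanism 1 with $W=T_\rho$, $\rho=(\alpha\Delta)^{-1/2}$ and $p=\sqrt{\varepsilon/\alpha}/20$. Let $P$ be any distribution with $D_\alpha(P_{\mathcal X|y}\|Q)\le\Delta$ for both $y$. Then the mechanism is $(\alpha,\varepsilon,P)$-label private. Moreover, for every polynomial $\psi$ of degree at most $t$, the statistic $\tilde y\,(T_\rho^{-1}\psi)(\tilde x)/p$ has mean $\mathrm E_P[y\psi(x)]$ and variance at most*
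$$\frac{1200\,\alpha\,(3\alpha\Delta)^t\,\|\psi\|_2^2}{\varepsilon}.$$

The assumption here is the Rényi bound used by Busa-Fekete et al., which is weaker than $\Delta$-realism. Nothing else is assumed about the feature marginal. The mechanism does not depend on $t$ or on the learner, and the variance bound does not depend on $d$.

For linear statistics, no latent structure is needed. Call $\Phi:\mathcal X\to\mathbb R^D$ *subgaussian* if, under $Q$, it is centered and $\Pr[|v\cdot\Phi|>s]\le2e^{-s^2/2}$ for all unit vectors $v$ and all $s\ge0$.

**Corollary 7.2.** *Let $Q$ be any generator, let $\Phi$ be subgaussian, and let $\Delta<\infty$. There is a mechanism that, for every $P$ with $D_\alpha(P_{\mathcal X|y}\|Q)\le\Delta$ for both $y$, is $(\alpha,\varepsilon,P)$-label private and gives an unbiased estimate of $\mathrm E_P[y\Phi(x)]$ with variance $O(\alpha^2\Delta/\varepsilon)$ in every direction.*

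The next two theorems show that no mechanism improves on the factor $\Delta^t$. Their hidden constants do not depend on $d$, $\Delta$ or $\varepsilon$.

**Theorem 7.3.** *Fix $t\ge1$, $\gamma$ and $\alpha$. Let $Q$ be uniform on $\{-1,1\}^d$, and let $H$ consist of the parities of $t$ coordinates and their negations. For all large $d$ and all $t\le\Delta\le d$, the least number of users with which an $(\alpha,\varepsilon,\Delta)$-private mechanism can $\gamma$-learn $H$ is*
$$\Theta\!\left(\Delta^t\log d\,/\,\varepsilon\right).$$

At $\Delta=d$ every distribution is realistic, so this rate covers the whole range from a nearly perfect generator to none.

For the separation promised earlier, take $t=1$ and $d=\lceil e^{2\Delta}\rceil$. Rényi privacy needs $O(\Delta^2/\varepsilon)$ users. But $L_\infty(\gamma)\ge\sqrt d$ by Theorem 6.1(a), so pure privacy needs $\Omega(e^\Delta)$ users by Theorem 6.3. In contrast, relaxing pure privacy gives essentially no advantage in the standard non-interactive local model (Bun et al., 2018).

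Our last result applies to any function of a few unknown latent directions. Fix a measurable $F:\mathbb R^m\to\mathcal Y$, and let
$$H_F=\{x\mapsto\pm F(Vx)\ :\ V\in\mathbb R^{m\times d},\ VV^\top=I\}.$$
Let $e_j$ be the Gaussian $L_1$ distance from $F$ to the polynomials of degree at most $j$.

**Theorem 7.4.** *Fix $F$, $t\ge1$, $\gamma$ and $\alpha$. Let $Q$ be the standard Gaussian on $\mathbb R^d$, and let $\Delta<\infty$.*

*(a) If $\gamma>2e_t$, the mechanism of Theorem 7.1 $\gamma$-learns $H_F$ with $O(d\Delta^t/\varepsilon)$ users.*

*(b) Suppose that $\gamma<e_{t-1}$, $\Delta\ge t+1$, and $d\ge\max\{d_0,\Delta^2/\varepsilon\}$ for a suitable constant $d_0$. Then every $(\alpha,\varepsilon,\Delta)$-private mechanism that $\gamma$-learns $H_F$ needs $\Omega(d\Delta^t/\varepsilon)$ users.*

So the exponent of $\Delta$ is the approximate degree of $F$, up to a factor of 2 in the accuracy. For halfspaces this degree is $\Theta(1/\gamma^2)$ (see Diakonikolas et al., 2021), and the sample complexity is $d\,\Delta^{\Theta(1/\gamma^2)}/\varepsilon$. Protecting the whole example takes $d^{\Omega(1/\gamma^2)}$ users at constant $\varepsilon$, as part (b) shows with $\Delta=\sqrt{\varepsilon d}$.

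## 8. Conclusion

We have shown that the rectangle dimension determines, up to polynomial factors, the cost of hiding labels with an imperfect generator. A generator need not be close to the data to be useful. For low-degree problems its divergence enters the sample size polynomially, and it places no floor on the privacy loss.

Our general characterization is for binary labels and a fixed feature marginal, and its walk comes from a large linear program. Theorem 7.1 and Corollary 7.2 give utility under every realistic marginal. A characterization of all classes under that stronger requirement remains open.

## References

B. Balle, G. Barthe, M. Gaboardi, and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. *NeurIPS*, 2019.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

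G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theor. Comput. Sci.*, 1991.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018.

R. Busa-Fekete, A. Muñoz Medina, U. Syed, and S. Vassilvitskii. Label differential privacy and private training data release. *ICML*, 2023.

M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

K. Chaudhuri and D. Hsu. Sample complexity bounds for differentially private learning. *COLT*, 2011.

L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, and C. Zhang. Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200, 2026.

I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. arXiv:2102.04401, 2021.

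Y. Dodis and A. Smith. Entropic security and the encryption of high entropy messages. *TCC*, 2005.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *J. Comput. Syst. Sci.*, 2012.

J. Geumlek and K. Chaudhuri. Profile-based privacy for locally private computations. arXiv:1903.09084, 2019.

M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.

M. Karchmer, E. Kushilevitz, and N. Nisan. Fractional covers and communication complexity. *SIAM J. Discrete Math.*, 1995.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

Y. Kawamoto and T. Murakami. Local distribution obfuscation via probability coupling. arXiv:1907.05991, 2019.

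D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Trans. Database Syst.*, 2014.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.

R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

R. Wu, J. P. Zhou, K. Weinberger, and C. Guo. Does label differential privacy prevent label inference attacks? arXiv:2202.12968, 2022.

P. Zhao, C. Ma, L. Shen, S. Wang, and R. Fan. On theoretical limits of learning with label differential privacy. arXiv:2502.14309, 2025.

## A. Proof of Theorem 5.2(a)

We write $Wu(x)=\int u(x')\,W(x,dx')$. By reversibility, $W$ is self-adjoint. A draw from $U$ has a uniform label independent of its features, so Mechanism 1 satisfies
$$\mathrm E[\tilde y\,\phi(\tilde x)\mid x,y]=p\,y\,W\phi(x).\tag{1}$$
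If the input has label $y$ and features drawn from $f_yQ$, then the output has density $1+pu_y$ with respect to $U$, where
$$u_y(\tilde x,\tilde y)=2\cdot\mathbf 1[\tilde y=y]\,Wf_y(\tilde x)-\langle Wf_y,1\rangle\ \ge-1.\tag{2}$$
These identities and the next lemma hold on any feature space.

**Lemma A.1.** *Let $P_{\mathcal X|y}=f_yQ$, and suppose that $\|Wf_y\|_\alpha\le3$ for both $y$. Then Mechanism 1 with $p=\sqrt{\varepsilon/\alpha}/20$ is $(\alpha,\varepsilon,P)$-label private.*

*Proof.* We use the smoothness inequality $\|1+w\|_\alpha^2\le1+(\alpha-1)\|w\|_\alpha^2$. It holds for $\alpha\ge2$ and mean-zero $w$ on any probability space (Rio, 2009, Proposition 2.1).

Let $R=(1+pu_{-y})U$. The output under label $y$ has density $1+w$ with respect to $R$, where $w=p(u_y-u_{-y})/(1+pu_{-y})$. By (2), $\|u_{\pm y}\|_{L_\alpha(U)}\le7$ and $1+pu_{-y}\ge1/2$. Hence
$$\mathrm E_R|w|^\alpha=p^\alpha\,\mathrm E_U\big[|u_y-u_{-y}|^\alpha(1+pu_{-y})^{1-\alpha}\big]\le(28p)^\alpha .$$
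The Rényi divergence is therefore
$$\frac{\alpha}{2(\alpha-1)}\log\|1+w\|_{L_\alpha(R)}^2\le\frac\alpha2(28p)^2\le\varepsilon.\qquad\square$$

**Lemma A.2.** *Let $0<\gamma_0\le1$, $\Delta'=(\alpha-1)\Delta$ and $L=L_{\Delta'}(\gamma_0)$. There is a walk $W$ with two properties.*

1. *For every density $f\le e^\Delta$, $\|Wf\|_\alpha\le3$. If $\Delta=\infty$, then $Wf\le1$ for every density $f$.*
2. *For every $h\in H$ there is a function $\phi_h$ with $|\phi_h|\le4L$ and $\|h-W\phi_h\|_1\le\gamma_0$.*

*Proof.* If $e^\Delta\le4L$, take $W=e^{-\Delta}I$ and $\phi_h=e^\Delta h$. So assume that $e^{\Delta'}\ge e^\Delta>4L$. In this proof $q$ is defined using $\Delta'$.

*Constructing the walk.* Let $\mathcal B$ be the polytope of nonnegative measures $B$ on $\mathcal X^2$ such that $B(A\times A')\le q(A)q(A')$ for all $A,A'$. Linear programming duality gives $\beta_{\Delta'}(K)=\max_{B\in\mathcal B}\int K\,dB$. The kernels $K_\mu$ form a compact convex set. By the minimax theorem, a single $B\in\mathcal B$ satisfies
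$$\int g(x)g(x')\,dB\ge1/L\qquad\text{for all }g\in\mathcal G(\gamma_0).$$
Averaging $B$ with its transpose, we may assume that it is symmetric.

Let $A_0=\{x:B(\{x\}\times\mathcal X)>Q(x)\}$. If $A_0$ is nonempty, then $Q(A_0)<B(A_0\times\mathcal X)\le q(A_0)$, which forces $q(A_0)=e^{-\Delta'}$. Set the rows and columns of $B$ indexed by $A_0$ to zero. This removes mass at most $2e^{-\Delta'}\le1/(2L)$, and $B$ remains in $\mathcal B$. Now $W(x,x')=B(x,x')/Q(x)$ is a walk, and
$$\|Wg\|_1\ge\langle g,Wg\rangle\ge\frac1{2L}\qquad\text{for all }g\in\mathcal G(\gamma_0).\tag{3}$$

*Property 1.* If $\Delta=\infty$, the constraints for singletons give $B\le Q\times Q$, so $Wf\le1$. Otherwise, let $0\le u,v\le e^{\Delta'}$. Integrating over level sets, and using $q(A)\le Q(A)+e^{-\Delta'}$, gives
$$\langle u,Wv\rangle=\int_0^{e^{\Delta'}}\!\!\int_0^{e^{\Delta'}}B(\{u>s\}\times\{v>s'\})\,ds\,ds'\le(\|u\|_1+1)(\|v\|_1+1).$$
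Take $v=f$ and $u=(Wf)^{\alpha-1}$. This is allowed because $Wf\le e^\Delta$. With $z=\|Wf\|_\alpha$, we obtain $z^\alpha\le2(z^{\alpha-1}+1)$, which implies $z\le3$.

*Property 2.* Fix $h$, and let $|g|\le1$. We claim that $\langle g,h\rangle-2L\|Wg\|_1\le\gamma_0$. This is immediate if $\langle g,h\rangle<\gamma_0$. Otherwise $g\in\mathcal G(\gamma_0)$, and the left side is at most $0$ by (3). A second use of the minimax theorem gives
$$\min_{|\phi|\le2L}\|h-W\phi\|_1=\max_{|g|\le1}\ \min_{|\phi|\le2L}\langle g,h-W\phi\rangle=\max_{|g|\le1}\big(\langle g,h\rangle-2L\|Wg\|_1\big)\le\gamma_0.\qquad\square$$

*Proof of Theorem 5.2(a).* Use the walk of Lemma A.2 with $\gamma_0=\gamma/8$, and the value of $p$ in Lemma A.1. That lemma gives privacy. For each $h$ in the net, the learner computes the score
$$\frac1{np}\sum_{i=1}^n\tilde y_i\,\phi_h(\tilde x_i),$$
and it outputs a maximizer. By (1), the score has mean $\langle g,W\phi_h\rangle$ under $P_g$, which is within $\gamma/8$ of $\langle g,h\rangle$. The score is an average of independent terms bounded by $4L/p$. By Hoeffding's inequality, $n=O(L^2\log(2N)/(p\gamma)^2)$ users put all $N$ scores within $\gamma/8$ of their means, with probability at least $2/3$. The total loss is then at most $\gamma/2+2\cdot\gamma/4=\gamma$. $\square$

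## B. Proof of Theorem 5.2(b)

A *channel* is any random function $M$ of a labeled example. Draw $(X,Y)\sim U$, let $O=M(X,Y)$, and define the random posterior measures
$$\nu_y(A)=\Pr[X\in A,\ Y=y\mid O].$$
We write $\nu_y(u)=\int u\,d\nu_y$. By Bayes' rule, an input with label $y$ and features drawn from $fQ$ produces an output with density $2\nu_y(f)$ with respect to the law of $O$. Define
$$I(g)=\chi^2\big(M(P_g)\,\|\,M(U)\big)=\mathrm E\big[(\nu_1(g)-\nu_{-1}(g))^2\big]\le2\sum_y\mathrm E[\nu_y(g)^2].\tag{4}$$

For a protocol, let $M_i$ be the channel from the example of user $i$ to the whole transcript, when all other examples are drawn from $U$. For a mechanism, let $M_i=M$. Let $I_i$ be the quantity (4) for $M_i$.

Each message depends only on the board and on its author's example and private coins. So the probability of a transcript $\tau$, given examples $z_1,\dots,z_n$, factors as $\prod_j\ell_j(\tau,z_j)$ with $\ell_j\ge0$. We write $\ell_j(\tau,R)=\mathrm E_{z\sim R}\,\ell_j(\tau,z)$.

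**Lemma B.1.** *For an $(\alpha,\varepsilon,\Delta)$-private mechanism on any feature space, and for all $A$ and $y$,*
$$\mathrm E\big[\nu_y(\mathbf 1_A-Q(A))^2\big]\le s^2q(A)^2,\tag{5}$$
*with $s^2=16\varepsilon$. For an $(\alpha,\varepsilon,\Delta)$-private protocol with $n$ users, each $M_i$ satisfies (5) with $s^2=32\varepsilon n^2$.*

*Proof.* We may assume that $Q(A)>0$. For $0<\eta\le1/2$, let
$$f=1+\eta\,\frac{\mathbf 1_A-Q(A)}{q(A)}.$$
This is a density, and $1-\eta\le f\le1+e^\Delta/2\le e^\Delta$. So the conditional distributions $P_{\mathcal X|y}=fQ$ and $P_{\mathcal X|-y}=Q$ are $\Delta$-realistic. Let $R$ and $R'$ be the resulting laws of an example with label $y$ and with label $-y$, respectively.

Suppose that a channel satisfies $\chi^2(M(R)\|M(R'))\le\kappa$, and that the same holds with $1$ in place of $f$. Since $\nu_{-y}(1)\le1$, we have $\mathrm E[(\nu_y(f)-\nu_{-y}(1))^2]\le\kappa/2$, and likewise with $1$ in place of $f$. The triangle inequality gives $\mathrm E[\nu_y(f-1)^2]\le2\kappa$. This is (5) with $s^2=2\kappa/\eta^2$.

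For a mechanism, take $\eta=1/2$ and $\kappa=2\varepsilon\ge e^\varepsilon-1$.

For a protocol, take $\eta=1/(2n)$. Fix the labels of the users $j\ne i$, and let $R_j\in\{R,R'\}$ be the laws of their examples. Privacy implies
$$\sum_\tau\frac{\big(\ell_i(\tau,R)-\ell_i(\tau,R')\big)^2}{\ell_i(\tau,R')}\prod_{j\ne i}\ell_j(\tau,R_j)\le2\varepsilon .$$
Average this inequality over independent uniform labels for the other users. Each $R_j$ becomes $(R+R')/2\ge(1-\eta)U$. Since $(1-\eta)^{n-1}\ge1/2$, the same sum with every $R_j$ replaced by $U$ is at most $4\varepsilon$. That sum equals $\chi^2(M_i(R)\|M_i(R'))$. The argument also applies with $1$ in place of $f$, so we may take $\kappa=4\varepsilon$. $\square$

**Lemma B.2.** *If a mechanism or protocol $\gamma$-learns $H$, and $g\in\mathcal G(\gamma')$ with $\gamma'>\gamma$, then $\sum_iI_i(g)\ge1/20$.*

*Proof.* Draw all examples from $U$, let $\tau$ be the entire release, and put $a_i=\mathrm E[Y_ig(X_i)\mid\tau]$. Then $|a_i|\le1$ and $\mathrm Ea_i^2=I_i(g)$. By the factorization above, or by independence in the case of a mechanism, the release has likelihood ratio $\prod_i(1\pm a_i)$ when the examples are drawn from $P_{\pm g}$. The Hellinger affinity of these two laws is
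$$\mathrm E\prod_i\sqrt{1-a_i^2}\ \ge\ 1-\sum_iI_i(g).$$
Since $H$ is closed under negation, the event $\langle g,\hat h\rangle>0$ has probability at least $2/3$ under $P_g$ and at most $1/3$ under $P_{-g}$. By data processing, the affinity is at most $2\sqrt2/3<19/20$. $\square$

*Proof of Theorem 5.2(b).* By (5) and $\nu_y(1)\le1$, we have $\mathrm E[\nu_y(A)^2]\le(1+s)^2q(A)^2$. Let $\mu$ attain $L=L_\Delta(\gamma')$, and let $w$ be a cheapest cover of $K_\mu$. Because $\nu_y$ is nonnegative, the Cauchy–Schwarz inequality gives
$$\mathrm E_{g\sim\mu}\mathrm E[\nu_y(g)^2]=\mathrm E\iint K_\mu\,d\nu_y\,d\nu_y\le\sum w_{A,A'}\,\mathrm E[\nu_y(A)\nu_y(A')]\le\frac{(1+s)^2}L .$$
Together with (4) and Lemma B.2, this gives $80n(1+s)^2\ge L$. For a mechanism $1+s\le5$, and for a protocol $1+s\le7n$. Both bounds follow. $\square$

## C. Proofs of Theorem 6.1 and Corollary 6.2

Write $K=K_\mu$ and $K^+=\max\{K,0\}$. Let $X,X'$ be independent draws from $Q$.

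*Part (a).* For $\Delta=\infty$, the cost of a cover is the integral of $\sum w_{A,A'}\mathbf 1_{A\times A'}$ against $Q\times Q$. Covering by singletons shows that $\beta_\infty(K)=\mathrm EK^+(X,X')$. Now $\mathrm EK=\mathrm E_\mu\langle g,1\rangle^2\ge0$, $|K|\le1$ and $\mathrm EK^2=C(\mu)$. Therefore
$$C(\mu)/2\le\mathrm E|K|/2\le\mathrm EK^+\le\sqrt{C(\mu)}.$$

*Part (b).* Costs do not increase with $\Delta$, so $L_\Delta\le L_\infty$. Every signal has $\|g\|_2\ge\gamma$. So any cover satisfies
$$\gamma^2\le\mathrm EK(X,X)\le\sum w_{A,A'}\,Q(A\cap A')\le e^\Delta\sum w_{A,A'}\,q(A)q(A').$$

*Part (c).* Assume that $\Delta<\infty$, and let $b=\lfloor\Delta\rfloor$. Draw $g_1,\dots,g_b$ from $\mu$, and draw thresholds $\theta_j,\theta'_j$ uniformly from $[-1,1]$, all independently. Put
$$\hat K(x,x')=\frac1b\sum_{j=1}^b\operatorname{sign}(g_j(x)-\theta_j)\,\operatorname{sign}(g_j(x')-\theta'_j).$$
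At each pair of points, $\hat K$ has mean $K$ and variance at most $1/b$. Hence $K\le\mathrm E\hat K^+\le K^++b^{-1/2}$ pointwise.

The function $\hat K^+\le1$ is constant on the products of the cells of two partitions, each with at most $2^b$ cells. Let $\zeta=2^be^{-\Delta}\le(2/e)^\Delta$. The values of $q$ on the cells of either partition sum to at most $1+\zeta$. So these rectangles cover $\hat K^+$ at cost at most $\iint\hat K^+dQ\,dQ+(1+\zeta)^2-1$. Averaging the covers gives
$$\beta_\Delta(K)\le\beta_\infty(K)+b^{-1/2}+3(2/e)^\Delta\le\beta_\infty(K)+4/\sqrt\Delta .$$
Now minimize over $\mu$. $\square$

*Proof of Corollary 6.2.* Theorem 5.2(b) gives $L_\infty(\gamma/8)\le(16n)^3$. Apply Theorem 5.2(a) with $\alpha=2$, $\varepsilon=1$ and $\Delta=\infty$. By Lemma A.2, $Wf\le1$ for every density $f$, including that of a point mass. By (2), the output density then lies in $[1-p,1+2p]$ for every input, and $p\le1/20$. So the mechanism is $1$-locally differentially private. $\square$

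## D. Proof of Theorem 6.3

*Upper bound.* If $\Lambda(\gamma/8)=e^\Delta$, use $W=e^{-\Delta}I$ and $\phi_h=e^\Delta h$. Otherwise use the walk of Lemma A.2 for $\Delta=\infty$ and $\gamma_0=\gamma/8$. In both cases $Wf\le1$ for every density $f\le e^\Delta$. Take $p=\varepsilon/5$. By (2), the likelihood ratio between the two labels is at most $(1+2p)/(1-p)\le e^\varepsilon$. The learner and its analysis are those of Appendix A.

*Lower bound.* For every set $A$ there is a density $f\le e^\Delta$ with $f\ge\mathbf 1_A/q(A)$, obtained by spreading any remaining mass over the complement of $A$. Pure privacy for the conditional distributions $fQ$ and $Q$ gives $\nu_y(f)\le e^\varepsilon\nu_{-y}(1)\le e$. So, almost surely, $\nu_y(A)\le e\,q(A)$ for all $A$.

Let $A_0=\{x:\nu_y(x)>eQ(x)\}$. If $A_0$ is nonempty, then $q(A_0)>Q(A_0)$, and so $\nu_y(A_0)\le e^{1-\Delta}$. Splitting $\nu_y$ into its parts on and off $A_0$ gives
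$$\mathrm E_{g\sim\mu}[\nu_y(g)^2]\le2\sum_{x,x'\notin A_0}\nu_y(x)\nu_y(x')K_\mu(x,x')+2e^{2-2\Delta}\le2e^2\big(\beta_\infty(K_\mu)+e^{-2\Delta}\big).$$
Choose $\mu$ to attain $L_\infty(\gamma')$, and apply (4) and Lemma B.2. $\square$

## E. Proofs of Theorem 7.1 and Corollary 7.2

We use the hypercontractive inequality of Bonami and Nelson (see O'Donnell, 2014, Chapters 9–11). For either choice of $Q$,
$$\|T_\rho f\|_\alpha\le\|f\|_\sigma,\qquad\text{where }\sigma=1+\rho^2(\alpha-1).$$
We also use its consequence that $\|\phi\|_4^2\le3^t\|\phi\|_2^2$ for polynomials of degree at most $t$.

*Proof of Theorem 7.1.* Let $f_y$ be the density of $P_{\mathcal X|y}$. Since $\sigma\le\alpha$,
$$\log\|f_y\|_\sigma=\frac{\sigma-1}\sigma D_\sigma(P_{\mathcal X|y}\|Q)\le\rho^2(\alpha-1)\Delta\le1 .$$
So $\|T_\rho f_y\|_\alpha\le e<3$, and Lemma A.1 gives privacy.

Let $\phi=T_\rho^{-1}\psi$, so that $\|\phi\|_2^2\le(\alpha\Delta)^t\|\psi\|_2^2$. Unbiasedness follows from (1). The density of $\tilde x$ is a convex combination of $1$, $T_\rho f_1$ and $T_\rho f_{-1}$, so its $L_2$ norm is at most $3$. By the Cauchy–Schwarz inequality,
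$$\mathrm E[\phi(\tilde x)^2]\le3\|\phi\|_4^2\le3(3\alpha\Delta)^t\|\psi\|_2^2 .$$
Dividing by $p^2=\varepsilon/(400\alpha)$ completes the proof. $\square$

*Proof of Corollary 7.2.* We use a strengthening of Talagrand's comparison theorem (van Handel, 2025, Corollary 1.2). There is a universal constant $c_0$ such that every subgaussian vector $Z$ can be coupled with a standard Gaussian vector $G$ so that $Z=c_0\mathrm E[G\mid Z]$.

Apply this to $Z=\Phi(X)$ with $X\sim Q$. A user with features $x$ draws $G$ from its conditional law given $Z=\Phi(x)$, and runs the mechanism of Theorem 7.1 on $(G,y)$. The first step maps $Q$ to the standard Gaussian. By data processing, the law of $G$ given $y$ is within divergence $\Delta$ of that Gaussian, so Theorem 7.1 applies. Since $P_{\mathcal X|y}\ll Q$, we also have $\mathrm E_P[y\Phi(x)]=c_0\mathrm E_P[yG]$. Use Theorem 7.1 with $t=1$ to estimate this vector. $\square$

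## F. Proofs of Theorems 7.3 and 7.4

Both upper bounds use the median of means. For $N$ statistics of variance at most $v$, it estimates all the means to within $\theta$ from $O(v\log(2N)/\theta^2)$ samples, with probability at least $2/3$, provided $v\ge\theta^2$. Both lower bounds use the following form of Fano's inequality.

**Lemma F.1.** *Let $\omega$ be random, and let $n$ users apply a mechanism to examples from $P_{g_\omega}$. Suppose that the learner's output $\hat h$ stands in some relation to $\omega$ with probability at least $1/2$, while each fixed classifier does so with probability at most $\delta$. Then*
$$n\,\mathrm E_\omega I(g_\omega)\ge\tfrac12\log(1/\delta)-\log2 .$$

*Proof.* Compare with the experiment in which the examples are drawn from $U$, independently of $\omega$. The KL divergence between the two experiments is at most $n\,\mathrm E_\omega I(g_\omega)$, because it is additive and bounded by $\chi^2$. The relation holds with probability at least $1/2$ in the first experiment and at most $\delta$ in the second. Apply data processing to its indicator. $\square$

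*Proof of Theorem 7.3.* The upper bound follows from Theorem 7.1, applied to each of the $\binom dt$ parities $\chi_S$.

For the lower bound, let $b=\lfloor\Delta\rfloor$. Fix a set $J$ of $b$ coordinates and an assignment $a$ to them. The corresponding subcube $A$ has $q(A)=Q(A)=2^{-b}$, and
$$2^b\mathbf 1_A-1=\sum_{\emptyset\ne S\subseteq J}\chi_S(a)\,\chi_S .$$
Averaging (5) over $a$ cancels the cross terms, and leaves $\sum_{\emptyset\ne S\subseteq J}\mathrm E[\nu_y(\chi_S)^2]\le16\varepsilon$. Now average over $J$ and use (4). For a uniformly random set $S$ of size $t$,
$$\mathrm E_SI(\chi_S)\le64\varepsilon\Big/\binom bt=O(\varepsilon\Delta^{-t}).$$
A successful learner has $\langle\hat h,\chi_S\rangle\ge1-\gamma$. By Parseval's identity, a fixed classifier has this property for at most $(1-\gamma)^{-2}$ sets $S$. Apply Lemma F.1 with $\delta=(1-\gamma)^{-2}/\binom dt$. $\square$

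For Theorem 7.4 we need a continuity fact. Let $u$ be a bounded measurable function on $\mathbb R^m$. For any sequence of couplings of standard Gaussian vectors $Z,Z'$,
$$Z-Z'\to0\text{ in probability}\quad\Longrightarrow\quad\mathrm E[(u(Z)-u(Z'))^2]\to0.\tag{6}$$
This is clear for bounded Lipschitz $u$. It follows in general because such functions are dense in Gaussian $L_2$.

*Proof of Theorem 7.4(a).* Let $\theta=(\gamma-2e_t)/3$. Choose a polynomial $\psi$ of degree at most $t$ with $\|F-\psi\|_1=e_t$. By (6), a Frobenius-norm net of the matrices $V$, with a small radius that does not depend on $d$, gives a $\theta$-net of $H_F$ in $L_1(Q)$. Its size is $e^{O(d)}$.

By Theorem 7.1, $O(d\Delta^t/\varepsilon)$ users suffice to estimate $\mathrm E[y\psi(Vx)]$ to within $\theta$ for all $V$ in the net. Use these estimates, and their negatives, as scores for the classifiers $\pm F(Vx)$. A classifier with the best score loses at most $\theta+2(e_t+\theta)=\gamma$. $\square$

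*Proof of Theorem 7.4(b).* By the Hahn–Banach theorem there is a function $g_0:\mathbb R^m\to[-1,1]$ that is orthogonal to all polynomials of degree less than $t$ and satisfies $\langle g_0,F\rangle=e_{t-1}$. Let $G$ be an $m\times d$ matrix of independent standard Gaussians, and define
$$g_G(x)=g_0(Gx/|x|).$$
We verify the hypotheses of Lemma F.1 for these signals, and then bound their information.

*Step 1: a learner must find the hidden subspace.* Let $V=(GG^\top)^{-1/2}G$, which is uniformly distributed among matrices with orthonormal rows. Let $X\sim Q$ be independent of $G$. Both $VX$ and
$$GX/|X|=(GG^\top/|X|^2)^{1/2}\,VX$$
are standard Gaussian, and $GG^\top/|X|^2\to I$ in probability as $d\to\infty$. By (6), $\mathrm E_G\|g_G-g_0\circ V\|_2^2\to0$.

Let $\theta=(e_{t-1}-\gamma)/3$. For large $d$, we have $\|g_G-g_0\circ V\|_2\le\theta$ with probability at least $3/4$. In that case $\langle g_G,F\circ V\rangle\ge e_{t-1}-\theta$, so a successful learner has $\langle g_G,\hat h\rangle\ge2\theta$. Therefore, with probability at least $1/2$,
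$$\langle g_0\circ V,\hat h\rangle\ge\theta.\tag{7}$$

*Step 2: a fixed classifier rarely satisfies (7).* Fix $\hat h$. Let $\mathcal E$ be the set of $V$ that satisfy (7), and suppose that it has probability $\delta>0$. Since $g_0$ has mean zero, Gebelein's inequality for jointly Gaussian vectors gives $|\langle g_0\circ V,g_0\circ V'\rangle|\le\|VV'^\top\|_{\rm op}$. So for independent $V,V'$,
$$\theta^2\le\big\|\mathrm E[g_0\circ V\mid V\in\mathcal E]\big\|_2^2\le\frac{\theta^2}2+\frac{\Pr[\|VV'^\top\|_{\rm op}>\theta^2/2]}{\delta^2}.$$
Each entry of $VV'^\top$ is the inner product $r$ of two independent uniform unit vectors. Its odd moments vanish, and
$$\mathrm Er^{2j}\le(2j-1)!!\,/\,d^j,\qquad\text{so that}\qquad\mathrm Ee^{\lambda r}\le e^{\lambda^2/(2d)}.\tag{8}$$
The probability above is thus at most $2m^2e^{-d\theta^4/(8m^2)}$. It follows that $\delta=e^{-\Omega(d)}$ for large $d$.

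*Step 3: each user reveals $O(\varepsilon\Delta^{-t})$.* Let $r=r(x,x')$ be the cosine of the angle between $x$ and $x'$. The vectors $Gx/|x|$ and $Gx'/|x'|$ are $r$-correlated standard Gaussians. The Hermite expansion of $g_0$ gives
$$\mathrm E_G[g_G(x)g_G(x')]=\sum_{j\ge t}a_jr^j,\qquad a_j\ge0,\quad\sum_ja_j\le1 .$$
Fix $y$, and put $M_j=\mathrm E\iint r^j\,d\nu_y\,d\nu_y$. Each kernel $r^j$ is a finite sum of terms $u(x)u(x')$, so $M_j\ge0$. Let $t'$ be the even member of $\{t,t+1\}$. Since $\nu_y\ge0$, we have $M_j\le M_{t'}$ for all $j\ge t'$. Hence
$$\mathrm E_G\mathrm E[\nu_y(g_G)^2]\le\max\{M_t,M_{t'}\}.\tag{9}$$

Let $\bar\nu=\nu_y-\nu_y(1)Q$. For a bounded kernel $K$, let $\Gamma(K)=\mathrm E\iint K\,d\bar\nu\,d\bar\nu$. Then $\Gamma$ is linear and continuous under uniform convergence, and $\Gamma(r^j)\ge0$ for all $j$. Summing the inequality $\nu_y(u)^2\le2\bar\nu(u)^2+2\langle u,1\rangle^2$ over the terms of $r^j$ gives
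$$M_j\le2\Gamma(r^j)+2\,\mathrm E[r(X,X')^j],\tag{10}$$
where $X,X'$ are independent draws from $Q$. By (8) and $d\ge\Delta^2/\varepsilon$, the last term is $O(\varepsilon\Delta^{-j})$ for $j\in\{t,t'\}$.

To bound $\Gamma(r^j)$, let $b=\lfloor\Delta\rfloor\ge t'$. Let $S$ be the intersection of $b$ independent uniformly random halfspaces through the origin. Then
$$c(x,x'):=4^b\Pr[x,x'\in S]=\Big(1+\frac2\pi\arcsin r\Big)^b=\sum_{j\ge0}c_jr^j .$$
The Taylor coefficients of $\arcsin$ are nonnegative and summable. So this series converges uniformly, all $c_j$ are nonnegative, and $c_j\ge\binom bj(2/\pi)^j$. Also $c\le e^{b|r|}$, so (8) and $d\ge b^2$ give
$$4^b\,\mathrm E[Q(S)^2]=\mathrm E\,c(X,X')\le2e^{b^2/(2d)}\le4 .$$
Applying (5) to the random set $S$,
$$\sum_jc_j\Gamma(r^j)=\Gamma(c)=4^b\,\mathrm E[\bar\nu(S)^2]\le16\varepsilon\cdot4^b\big(\mathrm E[Q(S)^2]+e^{-2\Delta}\big)\le80\varepsilon .$$
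Every term on the left is nonnegative. Thus $\Gamma(r^j)\le80\varepsilon/c_j=O(\varepsilon\Delta^{-j})$ for $j\in\{t,t'\}$.

Combining this with (4), (9) and (10) gives $\mathrm E_GI(g_G)=O(\varepsilon\Delta^{-t})$. Lemma F.1, applied to the relation (7), now yields $n=\Omega(d\Delta^t/\varepsilon)$. $\square$
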